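# Search Capacity Can Reveal the Preferences That Attention Overload Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Attention Overload Model has a search foundation: each decision maker inspects alternatives in some order until her capacity runs out, and chooses according to a common ranking. We construct choice data for which the model admits all $|X|!$ rankings of the universe $X$, whereas its foundation admits exactly one, although the joint distribution of search orders and capacities is left unrestricted. More generally, suppose the data come from a bounded mixed-logit search process whose capacity has a faster-than-exponential tail and is at least three with positive probability. Then the foundation reveals the ranking up to a permutation of a bounded number of top alternatives, and it recovers the capacity distribution as the universe grows. Counterexamples show that the tail condition cannot be relaxed to any exponential rate, that three cannot be replaced by two, and that the ambiguity at the top can be real.

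## 1 Introduction

This paper asks how far the identification results of Cattaneo, Cheung, Ma, and Masatlioglu (2026, henceforth CCMM) can be improved without leaving the behavior that motivates them. Their Attention Overload Model (AOM) requires that no alternative be considered more often when the menu grows. They characterize the compatible rankings and obtain sharp bounds on attention. They also derive the restriction from a *search-capacity* mechanism, in which a decision maker draws a search order and a capacity $K$ and considers the first $K$ available alternatives.

AOM learns about preferences only through violations of regularity, that is, choice probabilities that rise when the menu expands. The same is true of the Random Attention Model (RAM) of Cattaneo, Ma, Masatlioglu, and Suleymanov (2020). For RAM, those authors show that imposing a natural foundation, a mixture of deterministic attention filters, adds no identifying power. One might expect the same of search capacity. Search orders are unobserved, they may depend arbitrarily on capacity, and populations with $K=1$ already generate every random utility model.

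Our first contribution is to show that the gain can be as large as possible. Suppose the data come from a uniformly random search order and an independent bounded capacity that is at least three with positive probability. In all sufficiently large universes, only one ranking has a search-capacity representation. If $kP(K=k)$ is also nonincreasing, the data are regular, so AOM and RAM retain every ranking. In the same data, the distribution of consideration sets is recovered with vanishing error on menus of bounded size that avoid the extremes of the ranking.

Our second contribution allows alternatives to differ in salience. The true search order may follow a mixed logit with bounded weights, correlated with capacity and related to preferences in any way. Suppose capacity has a faster-than-exponential tail and is sometimes at least three. Then all compatible rankings agree outside a set of top alternatives whose size does not grow with the universe. Menus of bounded size suffice. These conditions describe the population behind the data, and the analyst imposes none of them on competing representations.

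Our third contribution is a set of impossibility results. For every exponential tail rate, there is a capacity distribution under which nothing is revealed about preferences in any universe. With capacities of one or two, the worst alternative can be mistaken for the best. With unequal salience, the two best alternatives can remain unordered however large the universe is.

The argument turns on the capacity distribution. We first show that, under the conditions above, every representation must get it approximately right. We then show that a representation which reverses a pair lying below many other alternatives must get it wrong.

Section 2 develops the identification results and relates them to earlier work. Section 3 gives the impossibility results, and Section 4 concludes. The Appendix contains the proofs not given in the text.

## 2 Choice under Search Capacity

Let $X$ be finite. A *search type* consists of a strict order $\lhd$ on $X$ and a capacity $K\in\{1,2,\dots\}$. We read $x\lhd y$ as "$x$ precedes $y$." For sets, $B\lhd A$ and $B\succ A$ mean that the relation holds between every member of $B$ and every member of $A$. From a menu $S$, the type considers the set $\Gamma(S)$ formed by the first $\min\{K,|S|\}$ members of $S$.

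**Definition 1 (Search-Capacity Model).** A *search-capacity model* is a strict ranking $\succ$ together with a distribution $P$ over search types. Its choice rule and attention rule are
$$\pi(a|S)=P\big(a\text{ is }\succ\text{-best in }\Gamma(S)\big),\qquad \mu(T|S)=P\big(\Gamma(S)=T\big).$$
A model $(\succ',P')$ is a *$D$-fit* to $\pi$ if it generates the same choice probabilities on all menus with at most $D$ alternatives. It is an *exact fit* if it does so on all menus.

Every such model satisfies attention overload (CCMM, Section SA-2.7). Throughout, $(\succ,P)$ generates the data and primes denote a fit. We write $p_k=P(K=k)$ and $p'_k=P'(K=k)$. The following assumptions concern $P$ only.

**Assumption 1 (Mixed-Logit Salience).** There are a compact metric space $\mathcal Z$, a constant $\Lambda\ge1$, and a random continuous function $v:\mathcal Z\to[1,\Lambda]$ jointly distributed with $K$. Each alternative $a$ has characteristics $z_a\in\mathcal Z$. Given $(K,v)$, alternatives are searched in the order of independent exponential arrival times with rates $v(z_a)$.

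**Assumption 2 (Thin Tail).** $P(K>k)^{1/k}\to0$ as $k\to\infty$.

Salience is *uniform* if $v\equiv1$, in which case we take $\mathcal Z$ to be a point. Assumption 2 covers all bounded capacities and shifted Poisson capacities.

The space $\mathcal Z$, the bound $\Lambda$, and the law of $(K,v)$ form the *environment*. A *market* is a finite universe with characteristics and a ranking, all arbitrary. The analyst need not observe the characteristics. Constants below depend on the environment and never on the market.

The diameter of a set of alternatives means the diameter of their characteristics. Assumption 1 has two consequences that we use repeatedly.

- **(S1)** For fixed $n$, the joint law of $K$ and the search order of $n$ alternatives approaches its law under uniform salience as their diameter tends to zero. The convergence is in total variation and is uniform across markets.
- **(S2)** If $a\notin B$ and $|B|=h$, then $P(B\lhd a)\le\eta_h:=\int_0^1(1-t^\Lambda)^h\,dt$, and $\eta_h\to0$.

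For (S1), each ordering probability is Lipschitz in the rates, and the expected modulus of continuity of $v$ tends to zero by bounded convergence. For (S2), the conditional probability is $\int_0^1\prod_{x\in B}(1-t^{v(z_x)/v(z_a)})\,dt$.

### 2.1 Regular Choice Data

A choice rule is *regular* if $\pi(a|S)\le\pi(a|T)$ whenever $a\in T\subseteq S$. For such a rule, the attention rule $\mu(\{a\}|S)=\pi(a|S)$ satisfies the restrictions of both AOM and RAM, and it reproduces the data under any ranking. Because $a$ may be ranked last, CCMM's sharp bounds on the probability of considering $a$ in $S$ reduce to the trivial interval $[\pi(a|S),1]$.

**Proposition 1 (Regularity).** Under Assumption 1, $\pi$ is regular in every market if either

1. salience is uniform and $kp_k$ is nonincreasing in $k$; or
2. $K\le\kappa$ for some constant $\kappa$, and $p_1\ge\Lambda^4\kappa^4(1-p_1)$.

In both cases AOM and RAM, even imposed jointly, admit all $|X|!$ rankings.

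**Example 1.** Let salience be uniform and $(p_1,p_2,p_3)=(0.6,0.3,0.1)$. Forty percent of the population compares alternatives before choosing. Yet $kp_k=(0.6,0.6,0.3)$ is nonincreasing, so AOM reveals no comparison in any market. ▲

### 2.2 Behavioral Implications and Revealed Preferences

For $a\in S$ and $B\cap S=\emptyset$, define
$$\Delta_B\pi(a|S)=\sum_{C\subseteq B}(-1)^{|C|}\pi(a|S\cup C).$$
With $B=X\setminus S$, these are the polynomials of Block and Marschak (1960).

Suppose $B\succ a$ and $C\subseteq B$. A type chooses $a$ from $S\cup C$ exactly when it chooses $a$ from $S$ and each $x\in C$ is preceded by at least $K$ members of $S$. The second condition says that $x\notin\Gamma(S\cup\{x\})$ for each $x\in C$. Inclusion–exclusion gives the following result.

**Lemma 1 (Higher-Order Regularity).** In any search-capacity model, if $B\succ a$, then
$$\Delta_B\pi(a|S)=P\big(a\text{ is chosen from }S,\text{ and }x\in\Gamma(S\cup\{x\})\text{ for all }x\in B\big)\ge0.$$

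A negative difference therefore reveals that $a$ is preferred to some member of $B$. When $|B|=1$, this is the revealed-preference criterion of RAM.

**Example 1 (continued).** An alternative offered with $n$ worse ones is chosen with probability $0.7$ if $n=1$, and $1.5/(n+1)$ if $n\ge2$. Take six alternatives worse than $a$. Call one of them $b$ and collect the rest in $B$. Then $\Delta_B\pi(a|\{a,b\})=1.5/42-0.05<0$. No exact fit can rank all six above $a$. ▲

Lemma 1 also links preferences to capacity. Let $B\succ a$ and $b\notin B\cup\{a\}$. A type with $K\ge3$ considers all of any three-item menu, and only a type with $K=1$ can choose the worse of two items. Hence
$$\Delta_B\pi(a|\{a,b\})\ge P(K\ge3)\quad\text{if }a\succ b,\tag{1}$$
$$\Delta_B\pi(a|\{a,b\})\le P(K=1,\ B\lhd a)\quad\text{if }b\succ a,\tag{2}$$
$$\Delta_B\pi(a|\{a\})=1-p_1+P(K=1,\ B\lhd a).\tag{3}$$

Now suppose a fit disagrees with $\succ$ about $\{a,b\}$, while both rankings put $B$ above $a$. The left sides above are observed, so they are the same in the two models. By (3) and (S2),
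$$P'(K=1,\ B\lhd a)\le\eta_{|B|}+p_1'-p_1.$$
Apply (1) to the model that prefers $a$ and (2) to the other. This proves the next proposition.

**Proposition 2 (Reversed Pairs).** Let Assumption 1 hold, and let $(\succ',P')$ be an $(h+2)$-fit. Suppose $\succ$ and $\succ'$ disagree about $\{a,b\}$, and at least $h$ alternatives lie above $a$ in both rankings. Then
$$P'(K\ge3)\le\eta_h\qquad\text{or}\qquad P(K\ge3)\le\eta_h+p_1'-p_1.$$

When $h$ is large and $P(K\ge3)>0$, either conclusion requires the fit to misstate the capacity distribution. The following theorem rules this out.

**Theorem 1 (Revealed Capacity).** Let Assumptions 1 and 2 hold, with $p_1<1$. For every $\varepsilon>0$ there is a constant $D$ such that, in every market with $|X|>D$, every $D$-fit satisfies $\sum_k|p_k'-p_k|\le\varepsilon$.

The proof compares a block of good alternatives with a block of worse ones of nearly equal salience. A fit might try to explain good choices by making its types search the good block early. The thin tail prevents this, because such types would too often find a good item hidden among many bad ones. Once early search of the good block is excluded, menus with exactly $k$ bad items determine the share of capacity $k$, for $k=1,2,\dots$ in turn.

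**Theorem 2 (Revealed Preference).** Let Assumptions 1 and 2 hold, with $P(K\ge3)>0$. There is a constant $D$ such that, in every market, the ranking of every $D$-fit differs from $\succ$ at most by a permutation of the $D$ best alternatives.

Thus at most $D!$ rankings survive, whatever the size of the universe. Under the additional conditions of Proposition 1, AOM retains $|X|!$.

### 2.3 Point Identification and Revealed Attention

When salience is uniform and capacity is bounded, the ambiguity at the top disappears. The probabilities of individual consideration sets can then be recovered as well.

**Theorem 3 (Uniform Salience).** Let salience be uniform and $K$ be bounded, with $P(K\ge3)>0$.

1. There is a constant $D$ such that, in every market with $|X|>D$, every $D$-fit has $\succ'\,=\,\succ$.
2. For every $r\ge1$ and $\varepsilon>0$ there is a constant $D$ with the following property. Suppose $|S|\le r$, at least $D$ alternatives are better than all of $S$, and at least $D$ are worse than all of $S$. Then every $D$-fit satisfies $\sum_{T\subseteq S}|\mu'(T|S)-\mu(T|S)|\le\varepsilon$.

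**Example 1 (continued).** In every large market, passing from AOM to its foundation reduces the number of compatible rankings from $|X|!$ to one. Take a three-item menu as in part 2. AOM places the probability of considering its worst item in $[0.2,1]$. The foundation places it within $\varepsilon$ of the true value, $0.5$. ▲

### 2.4 Comparison to Other Attention Models

Choosing the best of the first few items in an order is a familiar procedure; see Salant and Rubinstein (2008) and Lleras, Masatlioglu, Nakajima, and Ozbay (2017). Ishii, Kovach, and Ülkü (2021) and the heterogeneous-preference model of CCMM study random search depth along an observed list. Our search orders are latent and vary across the population.

The closest result on capacity is due to Dardanoni, Manzini, Mariotti, and Tyson (2020). They recover its distribution from a single menu, assuming that consideration sets of each size are drawn uniformly and that preferences, or their distribution, are known. For unknown preference distributions they use joint choices from several occasions. Theorem 1 needs many menus and a common ranking, but the analyst knows neither the ranking nor the law of the search order. Barseghyan, Coughlin, Molinari, and Teitelbaum (2021) obtain partial identification from a known minimum consideration-set size. Our fits may put any mass on $K=1$.

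Manzini and Mariotti (2014) and Aguiar (2017) reveal preferences using menu-independent consideration and a default option. Aguiar's characterization also uses higher-order differences of choice probabilities. Finally, CCMM sharpen their own results by bounding singleton consideration in binary menus. Their strongest bound identifies the ranking in Example 1 by assuming, in effect, that an item chosen by a strict majority from a pair is the better one. That assumption can fail when salience favors worse items, a case Theorem 2 covers.

## 3 Limits of Identification

The next theorem shows that four natural strengthenings of Theorem 2 are false. Each example uses exact fits, so observing larger menus does not help.

**Theorem 4 (Impossibility).**

1. *Exponential tails.* Fix $\beta\in(0,1)$. Let salience be uniform and $p_k\propto\beta^k/k$, so that $P(K>k)^{1/k}\to\beta$. In every market, every ranking has an exact fit with $K\equiv1$.
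2. *Capacity two.* Let salience be uniform, $p_1+p_2=1$, and $p_1\ge2p_2>0$. In every market, some exact fit ranks the worst alternative first.
3. *The best alternatives.* There is an environment satisfying the hypotheses of Theorem 2 that has, for every size $|X|\ge2$, a market in which some exact fit exchanges the two best alternatives.
4. *Small universes.* For every $m$, there is an environment satisfying the hypotheses of Theorem 3 in which every ranking has an exact fit whenever $|X|\le m$.

Part 1 shows that Assumption 2 is the exact threshold, in terms of exponential tail rates, for both Theorem 1 and Theorem 2. Rate zero suffices, and every positive rate admits complete failure. It does not say that every capacity distribution with an exponential tail fails. Part 4 shows that $D$ must depend on the environment.

## 4 Conclusion

The identified sets of CCMM are sharp for attention overload, but they can be far from sharp for the search process behind it. Under mixed-logit salience and a thin-tailed capacity that sometimes reaches three or more, that process determines all but a bounded top segment of the ranking, even when choice is regular.

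Our results concern population choice probabilities and a common ranking. The constants come from compactness arguments and are not explicit, and we give no sampling theory. Theorem 4 marks limits that no amount of data can overcome.

## Appendix: Proofs

We use two classical theorems.

- **Hausdorff** (Feller, 1971, Section VII.3). If $\sum_{i=0}^h(-1)^i\binom hi g(n+i)\ge0$ for all $n,h\ge0$, then $g(n)=\int t^n\,d\nu(t)$ for a finite nonnegative measure $\nu$ on $[0,1]$.
- **Falmagne (1978).** A choice rule on all menus of a finite $X$ is generated by choosing the first item of a random order if and only if $\Delta_{X\setminus S}\pi(a|S)\ge0$ for all $a\in S\subseteq X$.

A rule satisfying Falmagne's condition has an exact fit with $K\equiv1$ under every ranking. We use Assumption 2 in the following form: for each $\varepsilon>0$ there is $C_\varepsilon$ with $P(K>k)\le C_\varepsilon\varepsilon^k$ for all $k\ge0$.

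### A.1 Proof of Proposition 1

*Part 1.* Suppose $a$ is offered with $\ell$ worse and $u$ better alternatives, and let $s=\ell+u+1$. Capacity $k\le s$ chooses $a$ with probability $\binom{\ell}{k-1}/\binom sk$. A larger capacity chooses it if and only if $u=0$. Put $w_k=kp_k$ and use $1/\binom sk=k\int_0^1(1-t)^{k-1}t^{s-k}dt$. The choice probability is
$$G(\ell,u)=\int_0^1t^u\,E\big[w_{1+\mathrm{Bin}(\ell,1-t)}\big]\,dt+\mathbf 1\{u=0\}P(K>\ell+1).\tag{4}$$
If $w$ is nonincreasing, both terms are nonincreasing in $\ell$ and in $u$.

*Part 2.* Add $x$ to a menu $S\ni a$ of size $s$, and condition on $(K,v)$. If $K=1$, the probability of choosing $a$ falls by the probability that $x$ is first and $a$ is second. This is at least $1/(\Lambda^2(s+1)^2)$.

If $K\ge2$, a type can switch to $a$ only if it considers both $a$ and $x$ in $S\cup\{x\}$. Given the earlier positions, a specified alternative takes position $i\le\min\{\kappa,s+1\}$ with probability at most $\Lambda/(s+2-i)\le\Lambda\kappa/(s+1)$. There are at most $\kappa^2$ pairs of positions, so the gain is at most $\Lambda^2\kappa^4/(s+1)^2$. The stated inequality makes the expected loss at least as large as the expected gain. ∎

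### A.2 Proof of Theorem 1

The first lemma gives rough agreement between the two rankings among alternatives of similar salience.

**Lemma 2.** Under the hypotheses of Theorem 1, there are $H\ge1$ and $\delta_0>0$ with the following property. In any set of diameter at most $\delta_0$, an $(H+1)$-fit ranks fewer than $H$ truly worse members above any given member.

*Proof.* Under uniform salience, the best of $n+1$ alternatives is chosen with probability $g(n)=E\min\{1,K/(n+1)\}$. We show that $g$ violates Hausdorff's condition.

Suppose otherwise, so that $g(n)=\int t^nd\nu$ with $\nu\ge0$. The signed measure $\lambda=E[K]\,dt-\nu$ has moments
$$\int t^nd\lambda=\frac{E[(K-n-1)_+]}{n+1}\in[0,\,C_\varepsilon\varepsilon^n]\qquad\text{for every }\varepsilon\in(0,\tfrac12].$$
Let $f$ be continuous, with $|f|\le1$ and $f=0$ on some interval $[0,\delta]$, $\delta>0$. Its Bernstein polynomials $\sum_jf(j/N)\binom Njt^j(1-t)^{N-j}$ converge to it uniformly. They contain only powers above $\delta N$, and their absolute coefficients sum to at most $3^N$. Their $\lambda$-integrals are thus bounded in absolute value by $C_\varepsilon(3\varepsilon^\delta)^N$, which tends to zero for small $\varepsilon$.

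Hence $\lambda$ is concentrated at zero, with mass $E[K]-1>0$. But $\lambda(\{0\})=-\nu(\{0\})\le0$, a contradiction.

So $\sum_i(-1)^i\binom hig(n_0+i)<0$ for some $n_0$ and $h$. Set $H=n_0+h$. Take $a$ and $H$ truly worse alternatives, and split the latter into $S_0$ and $B$ of sizes $n_0$ and $h$. By (S1), $\Delta_B\pi(a|S_0\cup\{a\})<0$ whenever these $H+1$ alternatives have diameter at most some $\delta_0$. By Lemma 1, a fit cannot rank all of $B$ above $a$. ∎

Define a *block sequence* to be a sequence of markets, each with a $D$-fit and two sets $U$ and $L$, such that:

- $D$, $|U|$, and $|L|$ tend to infinity;
- the diameter of $U\cup L$ tends to zero;
- $U\succ L$ and $U\succ'L$.

We suppress the sequence index. For a given type, let $t_U(x)$ and $t_L(x)$ be the fractions of $U$ and $L$ searched after $x$. Larger values correspond to earlier search. Define
$$F_k(\ell,t)=\Pr\big(\mathrm{Bin}(\ell,1-t)<k\big),$$
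so that $F_k=0$ for $k\le0$ and $F_k=1$ for $k>\ell$.

A *draw* from $U$ or $L$ is uniform and independent of everything else. Any fixed number of draws are distinct with probability tending to one.

**Lemma 3.** Under Assumptions 1 and 2, along any block sequence, $p_k'\to p_k$ for every $k$, and $\max_{x\in X}|t_L(x)-t_U(x)|\to0$ in $P'$-probability.

*Proof.* Let $\xi$ be a draw from $U$. Take any subsequential weak limit $(K,\sigma,\tau)$ of $(K,t_L(\xi),t_U(\xi))$ under $P'$, allowing $K=\infty$. Given the type, $t_U(\xi)$ is uniform on an evenly spaced grid. Hence $\tau$ is uniform on $[0,1]$ and independent of $K$. Let $q_k$ be the probability that the limiting $K$ equals $k$.

*Step 1: the observed moments.* Form a menu from $u+1$ draws from $U$ and $\ell$ draws from $L$. Under either ranking, the choice lies in $U$ exactly when fewer than $K$ of the $L$-draws precede the first $U$-draw.

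Under $P'$, the probability of this event tends to $(u+1)E[\tau^uF_K(\ell,\sigma)]$. Under $P$, by (S1), it tends to $(u+1)\int_0^1t^u\sum_kp_kF_k(\ell,t)\,dt$. The limits agree for all $u\ge0$. Since polynomials are dense, for every $\ell$,
$$E\big[F_K(\ell,\sigma)\mid\tau\big]=\sum_kp_kF_k(\ell,\tau)\quad\text{a.s.}\tag{5}$$

*Step 2: the good block is not searched early.* The left side of (5) is at least $E[\sigma^\ell\mid\tau]$, because $K\ge1$. The right side equals
$$\sum_{j=0}^\ell\binom\ell j(1-\tau)^j\tau^{\ell-j}\sum_{k>j}p_k\ \le\ C_\varepsilon(\tau+\varepsilon)^\ell.$$
Markov's inequality, with $\ell\to\infty$, gives $\sigma\le\tau+2\varepsilon$ a.s. As $\varepsilon$ is arbitrary, $\sigma\le\tau$ a.s.

*Step 3: one capacity at a time.* Suppose that, for all $j<k$, we have $q_j=p_j$ and $\sigma=\tau$ a.s. on $\{K=j\}$. Set $\ell=k$ in (5) and subtract both sides from one. Capacities above $k$ contribute zero. Capacities below $k$ cancel, by the induction hypothesis and the independence of $K$ and $\tau$. What remains is
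$$E\big[(1-\sigma)^k\mathbf 1\{K=k\}\mid\tau\big]=p_k(1-\tau)^k.$$
Since $0\le\sigma\le\tau$, the left side lies between $q_k(1-\tau)^k$ and $q_k$. The lower bound gives $q_k\le p_k$. The upper bound, with $\tau\downarrow0$, gives $q_k\ge p_k$. The lower bound is therefore attained, which forces $\sigma=\tau$ a.s. on $\{K=k\}$.

By induction, $q_k=p_k$ for all $k$. No mass is left at infinity, so $\sigma=\tau$ a.s. This holds for every subsequential limit. Thus $p_k'\to p_k$, and $t_L(\xi)-t_U(\xi)\to0$ in probability.

*Step 4: uniformity.* Suppose $t_L(x)-t_U(x)\ge\varepsilon$ for some $x$. Every $y\in U$ with $t_U(x)<t_U(y)\le t_U(x)+\varepsilon/2$ precedes $x$, so $t_L(y)-t_U(y)\ge\varepsilon/2$. Such $y$ make up a fraction $\varepsilon/2-o(1)$ of $U$. If instead $t_U(x)-t_L(x)\ge\varepsilon$, use those $y$ with $t_U(x)-\varepsilon/2\le t_U(y)<t_U(x)$. By Step 3, both cases have vanishing probability. ∎

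Suppose Theorem 1 fails for some $\varepsilon$. Then there are markets and $D$-fits with $D\to\infty$, $|X|>D$, and $\sum_k|p'_k-p_k|>\varepsilon$. By compactness of $\mathcal Z$, these markets contain sets whose size tends to infinity and whose diameter tends to zero.

Let $U$ be the truly better half of such a set, and let $a$ be the $\succ'$-worst member of $U$. By Lemma 2, eventually fewer than $H$ members of the other half lie above $a$ under $\succ'$. Delete them and call the remainder $L$. This gives a block sequence. Lemma 3 and Scheffé's lemma yield $\sum_k|p'_k-p_k|\to0$, a contradiction. ∎

### A.3 Proof of Theorem 2

Let $q=P(K\ge3)>0$, and choose $h$ with $\eta_h\le q/4$. Take $H$ and $\delta_0$ from Lemma 2. Partition $\mathcal Z$ into $J$ cells of diameter at most $\delta_0$. Choose $D\ge h+J(h+H)+2$ large enough for Theorem 1 with $\varepsilon=q/4$. There is nothing to prove if $|X|\le D$, so assume $|X|>D$ and fix a $D$-fit.

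Call an alternative *anchored* if at least $h$ alternatives lie above it in both rankings. Theorem 1 gives $P'(K\ge3)\ge3q/4$ and $p_1'-p_1\le q/4$. Both conclusions of Proposition 2 are then false. So an anchored alternative belongs to no reversed pair.

By Lemma 2, an alternative is anchored if at least $h+H$ members of its cell lie above it under $\succ'$. Hence at most $J(h+H)$ alternatives are unanchored.

Let $a$ be unanchored. Fewer than $h$ of the alternatives truly better than $a$ also lie above it under $\succ'$. Each of the others forms a reversed pair with $a$, and so is unanchored. Thus $a$ is among the $h+J(h+H)$ truly best alternatives. Every reversed pair therefore lies within the $D$ best. ∎

### A.4 Proof of Theorem 3

Let $\kappa\ge3$ be the largest capacity with $p_\kappa>0$. Along a block sequence, write $t=t_U$ and $t(A)=\max_{x\in A}t(x)$.

By Lemma 3, the $t$-values of finitely many draws from $U$ and $L$ converge to independent uniform variables. They are independent of the limit of $K$ and of the $t$-values and relative order of any fixed number of designated alternatives. Ties involving a draw have probability zero in the limit. Hence $t$-values determine the position of each draw, with probability tending to one.

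**Lemma 4.** Let salience be uniform and $K$ be bounded. Along a block sequence, let $A$ be a nonempty set of fixed size, disjoint from $U\cup L$ and above $L$ in both rankings. Then $P'(K=k,\ t(A)\le y)\to p_ky^{|A|}$ for all $k$ and $y\in[0,1]$.

*Proof.* Let $(K,\theta)$ be a subsequential limit of $(K,t(A))$. Form a menu from $A$, $\ell$ draws from $L$, and $u$ draws from $U$. The choice lies in $L$ exactly when $K\le\ell$ and the $K$th $L$-draw precedes $A$ and all $U$-draws. The limiting probability is
$$\sum_{k=1}^{\ell}k\binom\ell k\int_0^1(1-y)^{k-1}y^{\ell-k+u}\Pr(K=k,\ \theta<y)\,dy.$$
The true probability has the same form, with $p_ky^{|A|}$ in place of $\Pr(K=k,\theta<y)$.

Take $\ell=1,2,\dots$ in turn. The terms with $k<\ell$ agree by induction. Varying $u$ then gives $\Pr(K=\ell,\theta<y)=p_\ell y^{|A|}$ for almost every $y$. Monotonicity in $y$ and continuity of the right side complete the proof. ∎

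We also need a counting identity. Let $A$ and $B$ be disjoint and nonempty, with $|B|=h$. Let $N_C$ count the members of $C$ that precede all of $A$. Then
$$\sum_{C\subseteq B}(-1)^{|C|}\mathbf 1\{N_C<j\}=e_j\,\mathbf 1\{B\lhd A\},\qquad e_j:=(-1)^{j-1}\binom{h-1}{j-1},\tag{6}$$
with $e_j=0$ for $j\le0$. Indeed, if some member of $B$ does not precede $A$, the terms cancel in pairs. Otherwise the sum is $\sum_{i<j}(-1)^i\binom hi=e_j$.

*Part 1.* Suppose the claim fails along markets and $D$-fits with $D\to\infty$ and $|X|>D$. Choose $a,b$ with $b\succ a$ and $a\succ'b$. By Theorem 2, all reversals occur within a top segment of bounded size. Splitting the remaining alternatives into a better half $U$ and a worse half $L$ gives a block sequence.

Fix $h$, and let $B$ be a uniformly random $h$-subset of $U$. We compute the mean of $\Delta_B\pi(a|\{a,b\})$ in both models.

In the true model, $a$ is chosen from these menus when $\Gamma$ meets $\{a,b\}$ but does not contain $b$. Apply (6) with $A=\{a,b\}$ and with $A=\{b\}$, and subtract. For each type this gives
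$$e_K\mathbf 1\{B\lhd a\lhd b\}-e_{K-1}\mathbf 1\{B\cup\{a\}\lhd b\}.$$
The two events have probabilities $1/((h+1)(h+2))$ and $1/(h+2)$, independently of $K$.

In the fit, $a$ is chosen whenever it is considered. For each type, (6) gives
$$e_{K-1}\mathbf 1\{B\lhd a\}+(e_K-e_{K-1})\mathbf 1\{B\lhd a\lhd b\}.$$
Lemma 4 implies
$$P'(K=k,\ B\lhd a)\to\frac{p_k}{h+1},\qquad P'(K=k,\ B\lhd\{a,b\})\to\frac{2p_k}{(h+1)(h+2)}.$$
Along a subsequence, $P'(K=k,\ B\lhd a\lhd b)$ therefore tends to $\gamma_kp_k/((h+1)(h+2))$ for some $\gamma_k\in[0,2]$, which may depend on $h$. Capacities above $\kappa$ contribute nothing in the limit, because $|e_j|\le2^h$ and $P'(K>\kappa)\to0$.

Equating the two means gives, for every $h$,
$$\sum_{k\le\kappa}p_k\left[\frac{e_k}{(h+1)(h+2)}-\frac{e_{k-1}}{h+2}\right]=\sum_{k\le\kappa}p_k\left[\frac{e_{k-1}}{h+1}+\frac{\gamma_k(e_k-e_{k-1})}{(h+1)(h+2)}\right].$$
Multiply by $(-1)^{\kappa-1}(\kappa-1)!\,h^{3-\kappa}/p_\kappa$ and let $h\to\infty$. The terms with $k<\kappa$ vanish. The left side tends to $\kappa$. The right side is $-(\kappa-1)+\gamma_\kappa+o(1)\le3-\kappa+o(1)$. This contradicts $\kappa\ge3$.

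*Part 2.* Take a sequence of markets, fits, and menus as in the statement, with $D\to\infty$. We may assume $|S|$ is fixed, label its members by rank, and, by part 1, take $\succ'\,=\,\succ$. Let $U$ and $L$ be the alternatives above and below $S$.

Call a quantity *recovered* if the difference between its values under $P'$ and $P$ tends to zero. It suffices to show that each $\mu'(T|S)$ is recovered. Lemmas 3 and 4 apply to $P$ as well, since the true model is a fit. By Lemma 4 and inclusion–exclusion, the joint law of $K$ and $\{x\in S:t(x)\le y\}$ is recovered for each $y$.

Fix $A,C\subseteq S$ with $A\ne\emptyset$ and $A\succ C$. Form a menu from $A\cup C$, $u$ draws from $U$, and $\ell$ draws from $L$. The choice lies in $A\cup U$ exactly when the first such item has fewer than $K$ predecessors in the menu. This event has the same probability in both models. The part of it in which that first item is a $U$-draw has probability
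$$u\int_0^1y^{u-1}E'\Big[\mathbf 1\{t(A)\le y\}\,F_{K-\#\{x\in C:\,t(x)>y\}}(\ell,y)\Big]dy+o(1),$$
read as zero when $u=0$. This is recovered by the previous paragraph. The other part, which is $E'[t(A)^uF_{K-N_C}(\ell,t(A))]+o(1)$, is therefore recovered too.

By polynomial approximation, $t(A)^u$ may be replaced by $f(t(A))$ for any continuous $f$. Now
$$F_{K-N_C}(\ell,t)=\sum_{j=0}^\ell\binom\ell j(1-t)^jt^{\ell-j}\,\mathbf 1\{N_C<K-j\}.$$
Induction on $\ell$ shows that $E'[f(t(A))(1-t(A))^j\mathbf 1\{N_C<K-j\}]$ is recovered for every $j\ge0$ and every continuous $f$. The limit law of $t(A)$ has no atom at one. Taking $f(t)=\min\{M,(1-t)^{-j}\}$ and letting $M\to\infty$ recovers $P'(N_C<K-j)$.

For nonempty $C$, apply (6) to the subsets of $C$, with $h=|C|$. This recovers
$$\sum_{k>j}e_{k-j}\,P'(K=k,\ C\lhd A)\qquad\text{for every }j\ge0.$$
Since $e_1=1$ and $P'(K>\kappa)\to0$, taking $j=\kappa-1,\dots,0$ recovers each $P'(K=k,\ C\lhd A)$. Lemma 3 covers empty $C$.

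Let $R\subseteq S$, and let $A$ consist of the $i$ best members of $R$. Inclusion–exclusion over $C\subseteq R\setminus A$ recovers the probability that $K=k$ and the first member of $R$ lies in $A$. Differencing in $i$ recovers $P'(K=k,\ x\text{ is first in }R)$ for each $x\in R$. Inclusion–exclusion over $R$ then recovers the joint law of $K$ and the set of predecessors of $x$ in $S$. Finally, for nonempty $T\subsetneq S$,
$$\mu'(T|S)=\sum_{x\in T}P'\big(K=|T|,\ \{y\in S:y\lhd x\}=T\setminus\{x\}\big),$$
and $\mu'(S|S)$ follows by adding up. ∎

### A.5 Proof of Theorem 4

*Part 1.* Write $p_k=c\beta^k/k$. Formula (4) becomes
$$G(\ell,u)=c\beta\int_0^1t^u\big(t+\beta(1-t)\big)^\ell dt+\mathbf 1\{u=0\}\,c\int_0^\beta\frac{y^{\ell+1}}{1-y}\,dy.$$
This is a nonnegative mixture of functions $x^uy^\ell$ with $x,y\in[0,1]$, where $0^0=1$. Differencing in a better alternative multiplies such a function by $1-x$. Differencing in a worse one multiplies it by $1-y$. All Block–Marschak polynomials are thus nonnegative, and Falmagne's theorem applies.

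*Part 2.* Move the worst alternative $z$ to the top and leave the other comparisons unchanged. Use three groups of types:

- mass $p_2$ with $K=2$ and a uniform order;
- mass $p_1-2p_2$ with $K=1$ and a uniform order;
- mass $2p_2$ with $K=1$, $z$ last, and the rest in uniform order.

Choices from singletons and from menus without $z$ are unchanged. In a menu of size $s\ge2$ containing $z$, the fit chooses $z$ with probability $(p_1-2p_2)/s+2p_2/s=p_1/s$, as in the data. Another item with $\ell$ truly worse items, counting $z$, is chosen with probability
$$\frac{2p_2(\ell-1)}{s(s-1)}+\frac{p_1-2p_2}{s}+\frac{2p_2}{s-1}=\frac{p_1}s+\frac{2p_2\ell}{s(s-1)}.$$
This is also its true probability.

*Part 3.* Let $\mathcal Z=\{0,1\}$, $p_1=0.99$, and $p_3=0.01$. Set $v(0)=2$. Set $v(1)=1$ when $K=1$, and $v(1)=4$ when $K=3$. The two best alternatives, $b\succ a$, have characteristic $1$. All others have characteristic $0$ and are called ordinary.

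Exchange $a$ and $b$ in the ranking and keep the types with $K=3$. These types switch from $b$ to $a$ exactly when they consider both. Map each arrival time $x$ to $e^{-2x}$. Ordinary alternatives become uniform, and the later of $a$ and $b$ has density $4t(1-t^2)$. In a menu with $a$, $b$, and $n$ ordinary alternatives, both are considered with probability
$$\gamma(n)=\int_0^1\big[t^n+n(1-t)t^{n-1}\big]\,4t(1-t^2)\,dt=\int_0^1t^n\psi(t)\,dt.$$
Here integration by parts gives $\psi(t)=4(1-t)(5t^2+2t-1)$, so $|\psi(t)|\le24(1-t)$.

Let $\pi_1$ be the choice rule of the original types with $K=1$. On menus containing both $a$ and $b$, move probability $\gamma(n)/99$ from $a$ to $b$, and call the result $\tilde\pi_1$. This exactly offsets the switch. It remains to show that $\tilde\pi_1$ comes from a random order.

The Block–Marschak polynomials of ordinary alternatives are unchanged. Under $\pi_1$, each of $a$ and $b$ is chosen with probability $\int_0^1\frac12t^n\,dt$ when the other is present, and $\int_0^1\frac12t^{n-1/2}\,dt$ when it is absent. Their polynomials under $\tilde\pi_1$ are therefore integrals of $t^n(1-t)^{n'}$ against
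$$\frac12\pm\frac{\psi(t)}{99}\qquad\text{or}\qquad\frac1{2\sqrt t}-\frac12\pm\frac{\psi(t)}{99},$$
where $n'$ counts the absent ordinary alternatives. These functions are nonnegative, because
$$\frac{|\psi(t)|}{99}\le\frac{1-t}4\le\frac1{2\sqrt t}-\frac12.$$
In particular, $\tilde\pi_1$ is a choice rule. Falmagne's theorem supplies the required types with $K=1$.

*Part 4.* Let salience be uniform, $p_1+p_3=1$, and $0<2^mp_3\le p_1/m!$. For the types with $K=1$, each Block–Marschak polynomial is the probability of a nonempty set of orders, so it is at least $1/m!$. For the types with $K=3$, it is at least $-2^m$. Every polynomial of the mixture is therefore nonnegative, and Falmagne's theorem applies. ∎
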